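# The Price of Non-Compliance in Recourse Bandits: Minimax Rates between $\sqrt T$ and $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recourse bandit, a learner prescribes one of $K$ treatments together with a bounded change to a patient's mutable features. We study the linear case in which the patient may deviate adversarially from this change, the deviation is observed, and each prescription is scored by its worst-case value. Cao et al. (2026) state an $\tilde O(\sqrt T)$ regret bound for this criterion under a coverage condition. We show that no policy attains it. We then find the correct rates, without assuming coverage, when some feature is immutable and the deviation radius is a fraction $\varepsilon\le 1/2$ of the recourse radius.

With $K\ge2$, the minimax regret grows as $T^{2/3}$ for every recourse norm, up to logarithms. With $K=1$, it is determined by the curvature of the norm. In dimension $d$, when a constant fraction of the features is mutable and $T\ge Kd^2$, we obtain two rates that are sharp in all parameters up to logarithms. For one treatment and $\ell_p$ recourse with $2\le p\le\infty$, the rate is $d\sqrt T\,(1+\varepsilon^4T/d^2)^{(p-2)/(6p-4)}$. For box recourse with at least $2+\log_2K$ immutable features, it is $d\sqrt{KT}+(\varepsilon^2d^2K)^{1/3}T^{2/3}$. An LLM known to be $\eta$-suboptimal improves these rates only by capping them at $\eta T$.

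## 1. Introduction

A treatment plan for a chronic disease usually pairs a drug with lifestyle advice. The recourse bandit of Cao et al. (2024, 2026) models both parts: the learner picks a treatment and asks the patient to move some features, such as diet or exercise, within a norm ball. If patients follow the advice, optimism gives regret $\tilde O(d\sqrt{KT})$.

Patients often follow advice only approximately. Cao et al. (2026) therefore let the patient move anywhere in a second ball around the prescribed point, and value a prescription by the worst outcome in that ball. Their Theorem 8 states that, under a coverage condition, this adds only another $\sqrt T$ term to the regret.

This is plausible, because deviations are observed and every outcome is still a valid regression sample. However, the patient now influences where the samples fall. Suppose two drugs work equally well on a strict diet, but one is less sensitive to lapses. If all patients keep to the diet, the clinician can identify the more robust drug only by prescribing a worse diet on purpose. The needed information comes from decisions already known to be poor.

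We therefore ask: *what is the smallest regret achievable under adversarial non-compliance, and how does it depend on the size of the deviations and the shape of the recourse set?*

### 1.1. Main Contributions and Results

All results use the identity link, at least one immutable feature, a relative deviation radius $0<\varepsilon\le1/2$, and the regret criterion from the proof of Theorem 8 in Cao et al. (2026).

1. **A $T^{2/3}$ Barrier with Several Treatments.** For every norm, $K\ge2$ and $T\ge K/\varepsilon$, every policy has worst-case regret $\Omega((\varepsilon^2K)^{1/3}T^{2/3})$ (Theorem 2). The patients in the hard instances comply perfectly. With one mutable feature, the coverage condition also holds. A probing algorithm attains the exponent $2/3$ without coverage (Theorem 1).

2. **A Geometric Characterization with One Treatment.** For $K=1$, one modulus of the recourse ball determines the minimax regret up to a factor $O(d^2\log^2T)$, uniformly over norms and over $\varepsilon$ (Theorem 3). For fixed $\varepsilon$, it can be replaced by the classical modulus of smoothness of the dual norm.

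3. **Rates That Are Sharp in All Parameters.** For $\ell_p$ recourse with $p\ge2$, we prove a lower bound with explicit dependence on $\varepsilon$, the dimension, $K$ and $T$ (Theorem 4). When a constant fraction of the features is mutable and $T\ge Kd^2$, it is tight up to logarithms for $K=1$. It is also tight for $p=\infty$, given $2+\log_2K$ immutable features.

4. **Limits of LLM Advice.** Each lower bound survives, capped at $\eta T$, when an $\eta$-suboptimal LLM is consulted in every round.

### 1.2. Literature Review

Three lines of work are closest to ours.

**Recourse Bandits.** Cao et al. (2024) introduced the linear model. Cao et al. (2026) added generalized linear rewards, LLM advice and non-compliance. Their lower bounds concern full compliance and are of order $\sqrt T$. They give no lower bound that depends on the deviation radius.

**Non-Compliance and Robust Bandits.** Della Penna et al. (2016), Kallus (2018) and Della Penna (2026) study patients who switch among finitely many treatments, and distinguish several regret criteria. Bogunovic et al. (2018) and Wang et al. (2023) optimize a worst-case value like ours, but their learner chooses the perturbation while sampling. Kosoy (2024) lets the adversary choose it, and credits the learner with the realized reward. In our problem the adversary controls the sample while the prescription is scored. This combination causes the slower rates.

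**Partial Monitoring and Curvature.** Costly information is the classical source of $T^{2/3}$ regret (Bartók et al. 2014), and our lower bounds use this principle. Kirschner et al. (2020), the closest technical precedent, classify finite linear partial monitoring games and show that positive curvature restores $\tilde O(\sqrt T)$ in globally observable games. Curvature is also used by Rusmevichientong and Tsitsiklis (2010) and Kerdreux et al. (2021). Bubeck et al. (2018) separate $p=2$ from $p>2$ for bandits with restricted feedback, and Lattimore (2022) constructs games with a continuum of exponents. In our problem the learner has full bandit feedback, and information becomes costly only through observed perturbations. We determine that cost as a function of their size.

## 2. Recourse Bandits with Adversarial Non-Compliance

In this section, we state the model and the estimation facts used by both algorithms. Throughout, $c$ and $C$ are positive universal constants and $T\ge\max\{2,K\}$.

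### 2.1. Robust Recourse Problem

**Protocol.** A context $x=(x_I,x_M)\in\mathbb R^d$ has $d_I\ge1$ immutable and $d_M\ge1$ mutable coordinates. Let $B=\{u\in\mathbb R^{d_M}:\|u\|\le\gamma\}$ be the recourse ball, embedded in the mutable coordinates, and write
$$h(\theta)=\max_{u\in B}\theta^\top u=\gamma\|\theta_M\|_\star .$$
In round $t$, the learner sees $x_t$ and prescribes $a_t\in[K]$ and $u_t\in B$. The patient then chooses a deviation $e_t\in\varepsilon B$. The learner observes $\bar x_t=x_t+u_t+e_t$ and the reward $\theta_{a_t}^\top\bar x_t+\xi_t$. Contexts and deviations may be chosen adaptively. The noise $\xi_t$ is centered and $1$-sub-Gaussian given the past and $(a_t,\bar x_t)$.

**Normalization.** The ball $B$ has Euclidean radius $1$ and contains the Euclidean ball of radius $d_M^{-1/2}$. By John's theorem, a linear change of coordinates achieves this for any norm. For $\ell_p$ with $p\ge2$, it means $\gamma=d_M^{1/p-1/2}$. We assume
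$$\|x_t\|_2\le3,\qquad \|\theta_a\|_2\le\sqrt d,\qquad |\theta_a^\top x_t|\le1,\qquad h(\theta_a)\le1 .$$

**Definition 1 (Robust Recourse Regret).** The value of a prescription is
$$Q(x,a,u)=\min_{e\in\varepsilon B}\theta_a^\top(x+u+e)=\theta_a^\top(x+u)-\varepsilon h(\theta_a).$$
The one-step regret is $r_t=\max_{a,u}Q(x_t,a,u)-Q(x_t,a_t,u_t)\in[0,4]$, and the regret is $\mathbb E\sum_{t\le T}r_t$.

This is the criterion in Appendix C.4 of Cao et al. (2026). It gives no credit for a patient's favorable deviation. For $K=1$ the penalty cancels and $r_t=h(\theta)-\theta^\top u_t$, the ordinary regret of the prescribed recourse.

**LLM Advice.** Before each decision, the learner sees a prescription whose one-step regret is at most a known $\eta\in(0,\infty]$. The case $\eta=\infty$ corresponds to having no LLM. We write $\mathfrak R(T)$ for the minimax regret, with the worst case taken over parameters, contexts, deviations, noise and advice. Always following the LLM gives $\mathfrak R(T)\le\eta T$.

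We express rates through
$$\Psi_p(\nu)=\max\Big\{\nu^{1/2},\ \big(\nu\,\varepsilon^{2-4/p}\big)^{p/(3p-2)}\Big\},\qquad \Psi_\infty(\nu)=\max\big\{\nu^{1/2},(\nu\varepsilon^2)^{1/3}\big\}.$$

### 2.2. Data-Driven Uncertainty Sets

We suppress the round index when it is clear. Let $V_a=I+\sum_{s<t:\,a_s=a}\bar x_s\bar x_s^\top$. Let $\hat\theta_a$ be the ridge estimate, projected in the $V_a$-norm onto the convex set $\{h\le1\}$. Define
$$\beta=\sqrt{2\log(KT)+d\log(1+25T)}+\sqrt d,\qquad \Lambda=2d\beta^2\log(1+25T)=O(d^2\log^2T),$$
$$W_a(z)=\beta\|z\|_{V_a^{-1}},\qquad w_a=\max_{u\in B}W_a(u),\qquad \bar W_t=W_{a_t}(\bar x_t).$$

**Lemma 1 (Adapted from Abbasi-Yadkori et al. 2011, Theorem 2 and Lemma 11).** *With probability at least $1-1/T$, we have $|(\hat\theta_a-\theta_a)^\top z|\le W_a(z)$ for all rounds, all $a$ and all $z\in\mathbb R^d$. On every sample path, $\sum_{t\le T}\min\{1,\bar W_t^2\}\le K\Lambda$.*

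The projection is harmless, since it does not increase the $V_a$-distance to $\theta_a$. The triangle inequality and the symmetry of $B$ also give
$$|\bar W_t-W_{a_t}(x_t+u_t)|\le\varepsilon w_{a_t},\qquad \max_{u\in B}W_a(x_t+u)\ge w_a. \tag{1}$$
Thus the patient can cancel at most $\varepsilon w_a$ of a prescription's width, and some prescription always has more.

## 3. Several Treatments

In this section, we give an algorithm for any $K$ and any norm, and show that its exponent is optimal whenever $K\ge2$.

### 3.1. Probing Algorithm and Performance Guarantee

> **Algorithm 1 (Optimism with Probes).** Input: $\tau\in(0,1]$. In each round:
> 1. If some arm has $w_a>\tau$, play it with $u_t\in\arg\max_{u\in B}W_a(x_t+u)$.
> 2. Otherwise, play a pair maximizing $\hat\theta_a^\top(x_t+u)-\varepsilon h(\hat\theta_a)+W_a(x_t+u)$.

**Theorem 1 (Regret without Coverage).** *For every norm and every $K\ge1$, Algorithm 1 with a suitable $\tau$ has regret at most*
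$$28\,T\,\Psi_\infty(K\Lambda/T)=\tilde O\big(d\sqrt{KT}+(\varepsilon^2d^2K)^{1/3}T^{2/3}\big).$$

### 3.2. Lower Bound on Robust Recourse Regret

The coverage condition (Assumption 1 of Cao et al. 2026) asks for a constant $c_0>0$ such that
$$\sum_{s<t:\,a_s=a}\bar x_{s,M}\bar x_{s,M}^\top\succeq c_0^2\,\big|\{s<t:a_s=a\}\big|\,I\qquad\text{for all }a,t .$$
After one pull the left side has rank at most one, so the condition as written requires $d_M=1$.

**Theorem 2 (The $T^{2/3}$ Barrier).** *For every norm, $K\ge2$ and $T\ge K/\varepsilon$,*
$$\mathfrak R(T)\ge\tfrac1{32}\min\big\{\eta T,\ (\varepsilon^2K)^{1/3}T^{2/3}\big\}.$$
*The hard instances have $e_t=0$ in every round. If $d_M=1$, they satisfy the coverage condition with $c_0=1$ under every policy.*

Hence the $\tilde O(\sqrt T)$ bound in Theorem 8 of Cao et al. (2026) fails for every algorithm, already with $K=d=2$. Its proof infers that $(V_a^{-1})_{MM}$ is small because $(V_a)_{MM}$ is large. That step requires a lower bound on the Schur complement, meaning variation in the mutable features that the immutable ones do not explain. In our instances with $d=2$, always prescribing the best recourse gives $\bar x_t=(1,3)$. Then $(V_a)_{MM}$ grows linearly, while $(V_a^{-1})_{MM}$ tends to $1/10$.

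## 4. A Single Treatment

In this section $K=1$, and we drop the arm index. No robustness penalties need to be compared, yet the patient can still slow down learning.

**Example 1 (Offsetting Behavior).** Exercise is known to help, and a new diet has a small effect of unknown sign. Patients asked to adopt the diet exercise slightly less. The clinician observes this, but learns only the diet effect minus a multiple of the exercise effect. To separate the two, some patients must be told to exercise less.

### 4.1. The Masking Modulus

For $\theta,\phi\in\mathbb R^{d_M}$ and $z\ge0$, let
$$g_\theta(u)=h(\theta)-\theta^\top u,\qquad D_{\theta,\phi}(z)=\max\big\{\phi^\top(u-v):u,v\in B,\ g_\theta(u)\le z,\ g_\theta(v)\le z\big\}.$$
So $D_{\theta,\phi}(z)$ measures how much a parameter error $\phi$ varies among recourses that cost at most $z$.

**Definition 2 (Masking Modulus).** A pair $(\theta,\phi)$ with $0<h(\theta)\le1$ is *$\tau$-masked* if
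$$D_{\theta,\phi}(z)\le\tau\max\big\{\varepsilon\sqrt{h(\theta)},\sqrt z\big\}\qquad\text{for all }z\ge0 .$$
The *masking modulus* $\mathcal M(\tau)$ is the supremum of all $r\ge0$ such that $D_{\theta,\phi}(r)\ge r$ for some $\tau$-masked pair.

The first term in the maximum is the signal that a patient can cancel. The second is a signal whose detection costs regret of order $\tau^{-2}$. The modulus is the per-round loss that such an error can cause.

We compare it with the modulus of smoothness of the dual norm (Lindenstrauss 1963):
$$\varrho(s)=\sup\big\{\tfrac12\big(h(\theta+\phi)+h(\theta-\phi)\big)-1:\ h(\theta)=1,\ h(\phi)\le s\big\}.$$

**Lemma 2 (Bounds on the Masking Modulus).** *Let $\tau\in(0,1]$.*

1. *For every norm, $\tau^2\le\mathcal M(\tau)\le\max\{\tau^2,\varepsilon\tau\}$.*
2. *For every norm, $2\varrho(\varepsilon\tau/2)\le\mathcal M(\tau)\le4\varrho(6\tau)+72\tau^2$.*
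3. *For $\ell_p$ with $2\le p\le\infty$ and $1/p+1/q=1$, $\mathcal M(\tau)\le16\max\{\tau^2,(\varepsilon^{1-2/p}\tau)^q\}$.*

### 4.2. Cost-Aware Probing Algorithm

Algorithm 1 probes at constant cost, whereas a curved ball offers cheaper experiments. The next algorithm finds the widest recourse whose estimated cost is justified by its width. It uses that recourse only if the patient cannot cancel it. Comparing cost with squared width is related to information-directed sampling (Kirschner et al. 2020).

> **Algorithm 2 (Cost-Aware Probing).** Input: $\tau\in(0,1]$. Set $\kappa=\tau/5$. In each round:
> 1. Let $\hat g(u)=h(\hat\theta)-\hat\theta^\top u$, and choose $\hat u\in B$ with $\hat g(\hat u)=0$.
> 2. Let $u^P$ maximize $W(x_t+u)$ over $\{u\in B:W(x_t+u)\ge\kappa\sqrt{\hat g(u)}\}$, and let $P$ be the maximum.
> 3. If $P\ge\frac32\varepsilon w$, prescribe $u^P$. Otherwise, prescribe $\hat u$.

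### 4.3. Theoretical Performance Guarantees

Define $\Phi(L)=\inf_{0<\tau\le1}\{L\tau^{-2}+T\mathcal M(\tau)\}$.

**Theorem 3 (Minimax Regret for Every Norm).** *Let $K=1$. Algorithm 2 has regret at most $450\Lambda\tau^{-2}+T\mathcal M(\tau)+4$. Moreover, for every norm,*
$$c\min\{\eta T,\Phi(1)\}\le\mathfrak R(T)\le C\min\{\eta T,\Phi(\Lambda)\}.$$

Since $\Phi(\Lambda)\le\Lambda\Phi(1)$, the two sides differ by a factor $O(d^2\log^2T)$. Applying Lemma 2 and rescaling $\tau$ gives the following.

**Corollary 1 (Curvature Determines the Rate).** *Let $K=1$ and $\eta=\infty$, and fix $d$, the norm and $\varepsilon$. Then*
$$\mathfrak R(T)=\tilde\Theta\Big(\inf_{0<\tau\le1}\big\{\tau^{-2}+T\tau^2+T\varrho(\tau)\big\}\Big).$$
*In particular, if $\varrho(\tau)\asymp\tau^q$ with $q\in[1,2]$, then $\mathfrak R(T)=\tilde\Theta(T^{2/(q+2)})$.*

Euclidean and Mahalanobis balls thus keep the rate $\sqrt T$. If the boundary of $B$ contains a segment, some $\theta\ne0$ has two maximizers, so $\varrho(\tau)\asymp\tau$ and the rate is $T^{2/3}$. This includes $\ell_1$ and $\ell_\infty$ for $d_M\ge2$.

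## 5. Matching Lower Bounds for $\ell_p$ Recourse

We now recover the dependence on the dimension.

**Theorem 4 (Lower Bound for $\ell_p$ Recourse).** *Consider $\ell_p$ recourse with $2\le p\le\infty$, $d_M\ge2$ and $T\ge Kd_M^2$. Suppose that $K=1$ or $d_I\ge2+\log_2K$. Then*
$$\mathfrak R(T)\ge c\,T\min\big\{\eta,\ \Psi_p(Kd_M^2/T)\big\}.$$

**Corollary 2 (Sharp Rates).** *Under the conditions of Theorem 4, suppose that $d_M\asymp d$. Up to a factor $O(\log T)$, $\mathfrak R(T)$ is the minimum of $\eta T$ and*
$$d\sqrt T\Big(1+\frac{\varepsilon^4T}{d^2}\Big)^{\frac{p-2}{6p-4}}\quad\text{if }K=1,\qquad\qquad d\sqrt{KT}+(\varepsilon^2d^2K)^{1/3}T^{2/3}\quad\text{if }p=\infty .$$

These rates have three consequences.

*(i) A Tolerance Threshold.* In both cases, deviations with $\varepsilon\lesssim(Kd^2/T)^{1/4}$ do not change the rate. For $p>2$, any fixed $\varepsilon$ eventually does.

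*(ii) The Role of the Norm.* Without an LLM, the single-treatment exponent $(2p-2)/(3p-2)$ takes every value in $[1/2,2/3]$ as $p$ ranges over $[2,\infty]$. Under full compliance, all these norms share the exponent $1/2$.

*(iii) The Value of an LLM.* For box recourse above the threshold, advice improves the rate once $\eta$ falls below roughly $(\varepsilon^2d^2K/T)^{1/3}$. The corresponding level under full compliance is $d\sqrt{K/T}$, so advice of fixed quality stays useful for longer.

## 6. Conclusion and Future Work

Observed deviations, however small, can change the regret exponent of a recourse bandit. With several treatments the exponent is $2/3$. With one treatment it depends on the curvature of the recourse ball.

Two questions remain open. For $K\ge2$ and general norms, Theorems 1 and 2 leave a factor $d^{2/3}$ in the $T^{2/3}$ term. Also, our algorithms solve nonconvex subproblems exactly, and we make no claim about their running time.

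---

# Appendices

Each lower bound uses a finite family of instances with standard Gaussian noise. Within a family, the contexts, the advice and the patient's response rule are the same. If $m_t$ and $m_t'$ are the mean rewards of the realized pair $(a_t,\bar x_t)$ under two such instances, the chain rule and Pinsker's inequality give
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\tfrac12\,\mathbb E\sum_t(m_t-m_t')^2,\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2} \tag{2}$$
(Lattimore and Szepesvári 2020, Chapters 14–15). By Jensen's inequality, an average divergence of at most $1/8$ gives an average total variation of at most $1/4$.

## Appendix A. Proofs in Section 3

### A.1. Proof of Theorem 1

Put $\nu=K\Lambda/T$ and $\Psi=\Psi_\infty(\nu)$. If $\nu>1$, the claim follows from $r_t\le4$. Otherwise set $\tau^2=\nu/\Psi\le1$. We work on the event of Lemma 1, whose complement contributes at most $4$.

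**Case 1: Probing rounds.** By (1), $\bar W_t\ge(1-\varepsilon)w_{a_t}>\tau/2$. Lemma 1 allows at most $4K\Lambda/\tau^2$ such rounds, which cost at most $16T\Psi$ in total.

**Case 2: Other rounds.** Every arm has $|h(\hat\theta_a)-h(\theta_a)|\le w_a\le\tau$. Writing $J(a,u)$ for the index in step 2,
$$J(a,u)-2W_a(x_t+u)-\varepsilon\tau\le Q(x_t,a,u)\le J(a,u)+\varepsilon\tau .$$
Hence $r_t\le2W_{a_t}(x_t+u_t)+2\varepsilon\tau\le2\bar W_t+4\varepsilon\tau$. Since $r_t\le4$, we get $r_t\le4\min\{1,\bar W_t\}+4\varepsilon\tau$. By Cauchy–Schwarz and $\varepsilon^2\nu\le\Psi^3$, these rounds cost at most $4\sqrt{K\Lambda T}+4\varepsilon\tau T\le8T\Psi$.

Adding the three contributions and using $T\Psi\ge1$ proves the bound. **Q.E.D.**

### A.2. Proof of Theorem 2

**Construction.** Pick $u_0\in B$ with $\|u_0\|_2=1$. Every context has $x_I=(1,0,\dots,0)$ and $x_M=2u_0$, and every patient complies. For $0<b_a\le1/4$, let $\theta_{a,I}=(-3b_a,0,\dots,0)$ and $\theta_{a,M}=b_au_0$, so that $h(\theta_a)=b_a$. With $z=1-u_0^\top u\in[0,2]$, the pair $(a,u)$ has mean reward $-b_az$ and value $-b_a(z+\varepsilon)$. If $d_M=1$, then $|\bar x_{t,M}|\ge1$ always, which gives coverage.

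Let $s=\min\{\frac18(K/(\varepsilon T))^{1/3},\eta/\varepsilon\}\le1/8$. In instance $0$, all $b_a=1/4$. Instance $k\in[K]$ changes $b_k$ to $1/4-s$. The LLM always proposes $(1,u_0)$, whose regret is at most $\varepsilon s\le\eta$.

**Information Bound.** The regret in instance $0$ is $R_0=\frac14\mathbb E_0\sum_tz_t$. By (2) and $z^2\le2z$,
$$\frac1K\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=\frac{s^2}{2K}\,\mathbb E_0\sum_tz_t^2\le\frac{4s^2R_0}K .$$

**Conclusion.** Suppose $R_0\le K/(32s^2)$, and let $N_k$ count the pulls of arm $k$. Then
$$\frac1K\sum_k\mathbb E_kN_k\le\frac TK+\frac T4\le\frac{3T}4 .$$
In instance $k$, each pull of another arm costs at least $\varepsilon s$. So some instance has regret at least $\varepsilon sT/4$. In either case the worst-case regret is at least $\min\{K/(32s^2),\varepsilon sT/4\}$. Substituting $s$ finishes the proof. **Q.E.D.**

## Appendix B. Proofs in Section 4

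Let $(\theta,\phi)$ be $\tau$-masked and put $H=h(\theta)$. Every recourse has $g_\theta\le2H$, so taking $z=2H$ in Definition 2 gives
$$h(\phi)\le\tau\sqrt{H/2}. \tag{3}$$
Next, for any $\phi$ with $D_{\theta,\phi}(r)\ge r$, evaluating at the two maximizing recourses gives
$$h(\theta+4\phi)+h(\theta-4\phi)-2H\ge4r-2r=2r. \tag{4}$$
Finally,
$$D_{\theta,\theta}(z)=\min\{z,2H\}\le\sqrt{2Hz}. \tag{5}$$

### B.1. Proof of Lemma 2

**Part 1.** Take $\phi=\theta$ with $H=\tau^2/2$. By (5), the pair is masked and $D_{\theta,\theta}(\tau^2)=\tau^2$. Conversely, $r\le D_{\theta,\phi}(r)\le\tau\max\{\varepsilon,\sqrt r\}$ implies $r\le\max\{\varepsilon\tau,\tau^2\}$.

**Part 2, lower bound.** Any pair with $H=1$ and $h(\phi)\le\varepsilon\tau/2$ is masked. Let $u_\pm$ maximize $(\theta\pm\phi)^\top u$ over $B$, and put
$$r=\phi^\top(u_+-u_-)=\big[h(\theta+\phi)+h(\theta-\phi)-2\big]+g_\theta(u_+)+g_\theta(u_-).$$
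All three terms are nonnegative. Hence $D_{\theta,\phi}(r)\ge r$, and $r$ is at least the bracket. Taking the supremum gives the claim.

**Part 2, upper bound.** We use a form of the classical doubling property (Lindenstrauss 1963, Figiel 1976): for integers $L\ge1$,
$$\varrho(Ls)\le L^2\big(\varrho(2s)+2s^2\big). \tag{6}$$
If $Ls>1/2$, this follows from $\varrho(Ls)\le Ls$. Otherwise let $F(k)=h(\theta+k\phi)$, where $h(\theta)=1$ and $h(\phi)\le s$. Then
$$F(L)+F(-L)-2F(0)=\sum_{|k|<L}(L-|k|)\big[F(k+1)+F(k-1)-2F(k)\big].$$
Since $\varrho$ is convex with $\varrho(0)=0$, the map $b\mapsto b\varrho(s/b)$ is nonincreasing. As $F(k)\ge1/2$, each bracket is at most $2F(k)\varrho(s/F(k))\le\varrho(2s)$. The weights sum to $L^2$, which proves (6).

Now take a masked pair with $D_{\theta,\phi}(r)\ge r$. By (3) and (4), $r\le H\varrho(3\tau/\sqrt H)$. Apply (6) with $s=3\tau$ and $L=\lceil H^{-1/2}\rceil$, noting that $HL^2\le4$.

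**Part 3.** Part 1 covers $p=\infty$, so let $p<\infty$. Take a masked pair with $D_{\theta,\phi}(r)\ge r>0$. If $r\ge\varepsilon^2H/4$, then $r\le2\tau\sqrt r$ and we are done. Otherwise put $\sigma=r/H$ and define $L\ge1$ by $4L^p\sigma=\varepsilon^2$. We claim that
$$D_{\theta,\phi}(\varepsilon^2H)\ge Lr/2. \tag{7}$$
Given (7), masking yields $Lr/2\le\tau\varepsilon\sqrt H$. Hence
$$r^{1/q}\le2\cdot4^{1/p}\,\varepsilon^{1-2/p}H^{1/2-1/p}\tau\le4\varepsilon^{1-2/p}\tau,$$
and Part 3 follows because $q\le2$.

To prove (7), note that $F(s)=|s+1|^p+|s-1|^p-2s^p$ is nondecreasing for $s\ge0$, because
$$F'(s)=p(p-1)\int_0^1\big(|s+y|^{p-2}-|s-y|^{p-2}\big)\,dy\ge0 .$$
By homogeneity, all real $a,b$ therefore satisfy
$$|a+Lb|^p+|a-Lb|^p-2|a|^p\le L^p\big(|a+b|^p+|a-b|^p-2|a|^p\big). \tag{8}$$

Rescale coordinates so that $B$ is the unit $\ell_p$ ball. Let $u,v$ attain $D_{\theta,\phi}(r)$, and set $m=(u+v)/2$ and $y_\pm=m\pm L(u-v)/2$. Then $\theta^\top m/H\ge1-\sigma$ and $\theta^\top y_\pm/H\ge1-L\sigma>0$. Bernoulli's inequality gives $\|m\|_p^p\ge1-p\sigma$ and $\|y_\pm\|_p^p\ge1-pL\sigma$.

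Summing (8) over coordinates gives $\|y_+\|_p^p+\|y_-\|_p^p\le2+2pL^p\sigma$. Therefore
$$\|y_\pm\|_p^p\le1+3pL^p\sigma\le(1+3L^p\sigma)^p .$$
The two points $y_\pm/(1+3L^p\sigma)$ thus lie in $B$ and have $g_\theta\le4L^p\sigma H=\varepsilon^2H$. Their difference is $u-v$ multiplied by $L/(1+3L^p\sigma)\ge L/2$. This proves (7). **Q.E.D.**

### B.2. Proof of Theorem 3

**Part 1: Upper bound.** Work on the event of Lemma 1, and let $u^\star$ be an optimal recourse. The set in step 2 is compact and contains $\hat u$. By the definition of $P$,
$$W(x_t+u)\le\max\big\{P,\kappa\sqrt{\hat g(u)}\big\}\qquad\text{for all }u\in B. \tag{9}$$

*Case 1: $P\ge\frac32\varepsilon w$.* Using (9) and $\kappa\sqrt z-z\le\kappa^2/4$,
$$r_t\le\hat g(u^P)-\hat g(u^\star)+W(x_t+u^\star)+P\le\frac{P^2}{\kappa^2}+2P+\frac{\kappa^2}4\le\frac{2P^2}{\kappa^2}+2\kappa^2 .$$
By (1), $\bar W_t\ge P-\varepsilon w\ge P/3$. Since $r_t\le4$ and $\tau^2\le\mathcal M(\tau)$, we obtain
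$$r_t\le450\,\tau^{-2}\min\{1,\bar W_t^2\}+\mathcal M(\tau).$$

*Case 2: $P<\frac32\varepsilon w$.* Here $P<w$, so (1) and (9) force $0<w\le\kappa\sqrt{2h(\hat\theta)}$. Let $\phi=\theta_M-\hat\theta_M$. If $\hat g(u),\hat g(v)\le z$, then
$$\phi^\top(u-v)\le W(x_t+u)+W(x_t+v)\le2\max\Big\{\tfrac32\varepsilon\kappa\sqrt{2h(\hat\theta)},\ \kappa\sqrt z\Big\}.$$
As $3\sqrt2\,\kappa\le\tau$, the pair $(\hat\theta_M,\phi)$ is $\tau$-masked. Put $r=\phi^\top(u^\star-\hat u)=r_t+\hat g(u^\star)$. Both $u^\star$ and $\hat u$ have $\hat g\le r$, so $D_{\hat\theta_M,\phi}(r)\ge r$. Hence $r_t\le r\le\mathcal M(\tau)$.

Summing over rounds with Lemma 1 proves the upper bound.

**Part 2: Lower bound.** Fix a $\tau$-masked pair with $D_{\theta,\phi}(r)\ge r>0$. Let $u_0\in B$ satisfy $g_\theta(u_0)=0$.

*Step 1: An error that the patient can cancel.* Put $\phi'=\phi\pm2\tau\theta/\sqrt H$, choosing the sign so that $D_{\theta,\phi'}(r)\ge r$. By (3), $\tau\sqrt H\le h(\phi')\le3$. By masking and (5),
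$$D_{\theta,\phi'}(z)\le\varepsilon h(\phi')+4\tau\sqrt z .$$
Let $r'=\min\{r,\eta\}$. By (4) and continuity, some $\psi=s\phi'$ with $s\in(0,4]$ satisfies
$$h(\theta+\psi)+h(\theta-\psi)-2H=2r'. \tag{10}$$
Moreover, $|\psi^\top(u-u_0)|\le\varepsilon h(\psi)+16\tau\sqrt{g_\theta(u)}$ on $B$. As $e$ ranges over $\varepsilon B$, $\psi^\top e$ covers $[-\varepsilon h(\psi),\varepsilon h(\psi)]$. The patient can therefore use a rule $e(u)$ with
$$|\psi^\top(u+e(u)-u_0)|\le16\tau\sqrt{g_\theta(u)}. \tag{11}$$

*Step 2: Instances.* Take $x_I=(1,0,\dots,0)$ and $x_M=0$. For $j\in\{0,+1,-1\}$, let the mean reward at the realized move $\bar u=u+e(u)$ be
$$\tfrac1{13}\big[\theta^\top\bar u+j\,\psi^\top(\bar u-u_0)\big].$$
The first immutable coordinate carries the constant term. Since $h(\psi)\le12$ and $\|\cdot\|_2\le\sqrt{d_M}\,h(\cdot)$ on $\mathbb R^{d_M}$, the normalization holds. The LLM always proposes $u_0$, which is $\eta$-suboptimal by (10).

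*Step 3: Testing.* The regret in instance $0$ is $R_0=\frac1{13}\mathbb E_0\sum_tg_\theta(u_t)$. By (2) and (11), $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le10\tau^2R_0$. Suppose $R_0\le1/(80\tau^2)$, so that both total variations are at most $1/4$. Let
$$Z_\pm=\sum_t\min\{g_{\theta\pm\psi}(u_t),2r'\}\in[0,2r'T].$$
By (10), $g_{\theta+\psi}+g_{\theta-\psi}\ge2r'$ on $B$, so $Z_++Z_-\ge2r'T$ on every path. Changing measure from $\mathbb P_0$ gives $\mathbb E_+Z_++\mathbb E_-Z_-\ge r'T$. One instance then has regret at least $r'T/26$. Taking the supremum over $r$,
$$\mathfrak R(T)\ge\tfrac1{80}\min\{\tau^{-2},\ T\mathcal M(\tau),\ \eta T\}.$$

*Step 4: Choice of $\tau$.* Let $S=\{\tau\in(0,1]:T\mathcal M(\tau)\ge\tau^{-2}\}$ and $\tau_0=\inf S$. By Lemma 2, $1\in S$ and $\tau_0>0$. Approaching $\tau_0$ within $S$ gives $\mathfrak R(T)\ge\frac1{80}\min\{\tau_0^{-2},\eta T\}$. Approaching it from below gives $\Phi(1)\le2\tau_0^{-2}$. **Q.E.D.**

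## Appendix C. Proofs in Section 5

### C.1. Proof of Theorem 4

We apply Assouad's method to $m=\lfloor d_M/2\rfloor$ copies of Example 1 per arm.

**Step 1: Coordinates.** Write the first $2m$ coordinates of $u\in B$ as $\gamma m^{-1/p}(y_i,v_i)_{i\le m}$, and let $\langle\cdot\rangle$ denote the average over $i$. The constraint is $\langle|y|^p+|v|^p\rangle\le1$, or $|y_i|,|v_i|\le1$ if $p=\infty$. Put $G=\langle1-y\rangle\in[0,2]$. Then
$$\langle(1-y)^2\rangle\le2G,\qquad \langle|v/2|^p\rangle\le G\ \ (p<\infty),\qquad \langle|v|\rangle\le2G^{1/p}, \tag{12}$$
where $G^{1/\infty}=1$. The first bound uses $\langle y^2\rangle\le1$. The second uses $|y|^p\ge1+p(y-1)$ and $p\le2^p$. The third follows from the second, and is immediate for $p=\infty$.

**Step 2: Response functions.** Let $\nu=Km^2/T\le1$ and $1/p+1/q=1$. Set
$$\delta=\min\{\eta,\Psi_p(\nu)/64\},\quad \bar\varepsilon=\max\{\varepsilon,\sqrt\delta\},\quad b=\delta^{1/q},\quad \lambda=\tfrac12\bar\varepsilon^{\,1-2/p},\quad s=b/\lambda .$$
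Since $\delta\le1/64$ and $\delta\le\Psi_p(\nu)$,
$$s\le2\sqrt\delta\le\tfrac14,\qquad s^2\delta\le4\min\big\{\delta^2,\ \delta^{3-2/p}\varepsilon^{-(2-4/p)}\big\}\le4\nu. \tag{13}$$
For $\omega\in\{\pm1\}^m$, define
$$f_\omega(u)=\big\langle(1+s\omega)(y-1)+b\,\omega v\big\rangle=-G+s\big\langle\omega\,(y-1+\lambda v)\big\rangle .$$
Its linear part has maximum $H_\omega=\big(\langle(1+s\omega)^q\rangle+\delta\big)^{1/q}\le2$ over $B$. Let $f_\omega^\star=\max_Bf_\omega$ and $g_\omega=f^\star_\omega-f_\omega$. The recourse $u_0$ with $y\equiv1$ and $v\equiv0$ has $f_\omega(u_0)=0$.

By (12) and (13),
$$f_\omega(u)\le-G+2\sqrt{2\delta G}+2\delta^{1/q}G^{1/p}.$$
The right side is at most $-G/3$ if $G\ge64\delta$, and at most $39\delta$ otherwise. Hence
$$0\le f_\omega^\star\le39\delta,\qquad G\le3g_\omega(u)+64\delta. \tag{14}$$

Let $\chi$ be the fraction of indices with $\omega_iv_i\le0$. Dropping their terms $b\omega_iv_i$ and applying Hölder's inequality bounds the linear part by $(H_\omega^q-\chi\delta)^{1/q}$. By concavity,
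$$g_\omega(u)\ge q^{-1}H_\omega^{1-q}\chi\delta\ge\chi\delta/4. \tag{15}$$

**Step 3: Arms and contexts.** For $K\ge2$, choose unit vectors $z_1,\dots,z_K\in\mathbb R^{d_I-1}$ with pairwise inner products at most $7/8$. To obtain them, take a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^{d_I-2}$ and lift it to the sphere. By a volume comparison, it has at least $2^{d_I-2}\ge K$ points. For $K=1$, set $z_1=0$.

Rounds cycle through the types $1,\dots,K$. A round of type $k$ has $x_I=(1,z_k)$ and $x_M=0$. An instance is a collection $\omega=(\omega^1,\dots,\omega^K)$. With $\alpha=1/200$, the mean reward of arm $a$ at realized move $\bar u$ is
$$\tfrac14z_a^\top z_k+\alpha f_{\omega^a}(\bar u).$$
This is linear in the realized context and satisfies the normalization.

In a round of type $k$ with $K\ge2$, the best value of arm $k$ is at least $\frac14-\alpha$. Every other arm has value at most $\frac7{32}+\alpha$. So playing another arm gives $r_t\ge4\alpha$, while playing arm $k$ gives $r_t=\alpha g_{\omega^k}(u_t)$. By (14), (15) and $G\le2$, every round therefore satisfies
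$$G_t\le3r_t/\alpha+64\delta,\qquad r_t\ge\tfrac{\alpha\delta}4\big\langle\mathbf 1\{\omega^k_iv_{t,i}\le0\}\big\rangle. \tag{16}$$
The LLM proposes $(k,u_0)$, whose regret is at most $39\alpha\delta\le\eta$.

**Step 4: The patient.** The patient changes only $y$, replacing $y_i$ by $\bar y_i=y_i-\mathrm{clip}(\lambda v_i)$, where clip projects onto $[-\varepsilon,\varepsilon]$. This deviation lies in $\varepsilon B$. Flipping $\omega_i^a$ changes the mean reward of arm $a$ by $2\alpha s|\zeta_i|/m$, where $\zeta_i=\bar y_i-1+\lambda v_i$ satisfies
$$|\zeta_i|\le|1-y_i|+\sqrt\delta+(\lambda|v_i|-\bar\varepsilon)_+ .$$
The last term vanishes if $p=\infty$. Otherwise its square is at most $(\lambda|v_i|)^p\bar\varepsilon^{\,2-p}=|v_i/2|^p$. By (12) and (16),
$$\langle\zeta_t^2\rangle\le9G_t+3\delta\le27r_t/\alpha+579\delta .$$

**Step 5: Putting the pieces together.** Let $R$ be the regret averaged over uniform $\omega$, and suppose $R\le\alpha\delta T$. By (2) and (13), the divergence between $\omega$ and its flip at $(a,i)$, averaged over $\omega$, $a$ and $i$, is
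$$\frac{2\alpha^2s^2}{Km^2}\sum_t\mathbb E\langle\zeta_t^2\rangle\le\frac{1212\,\alpha^2s^2\delta}{\nu}\le\frac18 .$$
So the average total variation is at most $1/4$.

Let $X_{k,i}\in[0,1]$ be the fraction of type-$k$ rounds with $v_{t,i}>0$. The fraction with $\omega_i^kv_{t,i}\le0$ is at least $1-X_{k,i}$ if $\omega_i^k=1$, and at least $X_{k,i}$ otherwise. Averaged over two instances that differ at $(k,i)$, its expectation is at least $(1-\mathrm{TV})/2$. Each type occurs at least $T/(2K)$ times, so (16) gives
$$R\ge\frac{\alpha\delta}4\cdot\frac T2\cdot\frac38 .$$
This bound also holds when $R>\alpha\delta T$. Finally, $m\ge d_M/3$ gives $\Psi_p(\nu)\ge\frac13\Psi_p(Kd_M^2/T)$. **Q.E.D.**

### C.2. Proof of Corollary 2

Theorem 4 gives both lower bounds, and Theorem 1 gives the upper bound for $p=\infty$.

For $K=1$, let $\nu=\Lambda/T$ and $\Psi=\Psi_p(\nu)$. If $\nu>1$, the regret is at most $4T\le4T\Psi$. Otherwise take $\tau^2=\nu/\Psi\le1$. Then $\Lambda\tau^{-2}=T\Psi$ and $\tau^2\le\Psi$. Since $\nu\varepsilon^{2-4/p}\le\Psi^{3-2/p}$, we also have
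$$(\varepsilon^{1-2/p}\tau)^q\le(\Psi^{2-2/p})^{q/2}=\Psi .$$
Theorem 3 and Lemma 2 now bound the regret by $CT\Psi$.

Finally, $\Psi_p(L\nu)\le\sqrt L\,\Psi_p(\nu)$ for $L\ge1$. Replacing $\Lambda$ by $d_M^2$ therefore changes the upper bounds by a factor $O(\log T)$. **Q.E.D.**
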